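# HOW MANY OBSERVATIONS MUST THE JACKKNIFE DELETE? A SHARP THRESHOLD FOR M-ESTIMATORS WITH ROUGH SCORES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the delete-$d$ jackknife, with $d=o(n)$, for M-estimators of fixed dimension that globally minimize a possibly nonconvex and nondifferentiable loss. We assume i.i.d. data, a twice continuously differentiable expected loss, nonsingular Hessian and score covariance, and uniform consistency of the deleted estimators. If $\omega$ is a mean-square modulus of continuity of the score, the jackknife variance estimator is consistent whenever $n\omega^2(\sqrt d/n)/d\to0$. This condition is also necessary, provided that the modulus is exact and that a positive fraction of the observations have smooth losses with nondegenerate scores. In that setting the estimated covariance matrix becomes singular if the ratio diverges. In regression, under density and design conditions, $d=1$ suffices for every continuous score of bounded variation, finitely many jumps require exactly $d\to\infty$, and the $L_q$ loss, $1/2<q\le1$, requires exactly $d/n^{4(1-q)/(3-2q)}\to\infty$. We also construct Fréchet differentiable M-functionals whose threshold is any prescribed power of $n$ between $0$ and $1$.

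Keywords: Delete-$d$ jackknife; M-estimators; Nonsmooth loss; Concentration function.

## 1. Introduction

The jackknife variance estimator of Tukey (1958) is consistent for smooth statistics and inconsistent for the sample median (Efron, 1982, Chapter 3). Deleting $d$ observations at a time can repair it, and rougher estimators appear to call for larger $d$. The general results that we know of give sufficient conditions. For $d=1$ they require a differentiable score, or a functional that is differentiable in a uniform or continuous sense (Reeds, 1978; Parr, 1985; Shao, 1993; Lin et al., 2024). Shao and Wu (1989) let $d$ grow at a rate set by the remainder of the linear approximation, which for quantiles gives $d/\sqrt n\to\infty$. Shao (1988) avoided moment conditions on the estimator by taking $d$ proportional to $n$. He applied the result to M-estimators, and argued heuristically that Fréchet differentiability does not suffice for $d=1$. Later work includes Cheng (2015), who also takes $d$ proportional to $n$, and Li, Ertefaie and van der Laan (2026), who work under a stability condition on the remainders. A single sample quantile can be analyzed through order statistics (see Shi, 1991), and we claim nothing new for that case.

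This paper determines how large $d$ must be for a broad class of M-estimators. Deleting $d$ observations moves the estimator by about $\sqrt d/n$, and what matters is the modulus of continuity $\omega$ of the score at that distance. For $d=o(n)$, under the regularity conditions (C1)-(C3) below, the jackknife is consistent if

$$\kappa_n=\frac nd\,\omega^2\Big(\frac{\sqrt d}{n}\Big)\to0 \tag{1.1}$$

(Theorem 1). No convexity and no moments of the estimator are needed. If the modulus is exact, and a positive fraction of the observations have smooth losses with nondegenerate scores, then (1.1) is also necessary (Theorem 2). In that setting, when $\kappa_n\to\infty$, the jackknife interval for a scalar parameter has coverage tending to zero. Section 3 computes the thresholds for robust regression, regression quantiles, $L_q$ regression and $k$-means. It also confirms the heuristic of Shao (1988) within his own class of M-estimators.

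The usual argument bounds the remainders of the full and the deleted estimator separately. It leads to (1.1) with $\omega(n^{-1/2})$ in place of $\omega(\sqrt d/n)$, and so to $d/\sqrt n\to\infty$ for scores with jumps. To do better we must control the criterion in a very small ball around its own minimizer, and a bound that is uniform over all centers loses too much. We use a first moment count instead. One half of the sample shows that the criterion is rarely irregular near a given point, and the other half shows that the minimizer is rarely there.

## 2. The main results

Let $X,X_1,\dots,X_n$ be i.i.d., let $\Theta\subset\mathbf R^p$ with $p$ fixed, and let $\theta_0$ be an interior point of $\Theta$. For $s\subset\{1,\dots,n\}$, let $\hat\theta_s$ be a global minimizer of $\sum_{i\in s}\rho(X_i,\theta)$, chosen by a fixed measurable rule from the observations in $s$. Write $\hat\theta$ for the full-sample estimator. Throughout, $1\le d=d_n=o(n)$. If $\mathbf S_d$ is the family of the $N=\binom nd$ subsets of size $n-d$, the jackknife estimator is

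$$s_d^2=\frac{n-d}{dN}\sum_{s\in\mathbf S_d}(\hat\theta_s-\bar\theta)(\hat\theta_s-\bar\theta)^T,\qquad \bar\theta=\frac1N\sum_{s\in\mathbf S_d}\hat\theta_s. \tag{2.1}$$

As in Shao (1988), $s_d^2(m)$ is the version in which both averages run over a simple random sample of $m$ subsets, drawn with or without replacement. We assume only that $m\to\infty$. The letters $C$ and $c$ denote positive constants, and $B(t,b)$ is the closed ball with center $t$ and radius $b$.

**Definition.** Let $\omega$ be a positive function on $(0,\infty)$ such that $\omega(b)/b^\alpha$ is nondecreasing and $\omega(b)/b^\beta$ is nonincreasing, for some $0<\alpha\le\beta<1$.

(i) The loss $\rho$ *has modulus* $\omega$ if there are a measurable score $\psi(x,\theta)\in\mathbf R^p$, an exponent $\gamma\in(0,1]$ and a function $\Lambda$ such that, for all $\theta$ near $\theta_0$ and all small $b$, the remainder $r(x,\theta,u)=\rho(x,\theta+u)-\rho(x,\theta)-u\cdot\psi(x,\theta)$ satisfies

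$$|r(x,\theta,u)-r(x,\theta,v)|\le\Lambda(x,\theta,b)\,b^{1-\gamma}|u-v|^\gamma\quad(|u|,|v|\le b),\qquad E\Lambda^2(X,\theta,b)\le C\omega^2(b). \tag{2.2}$$

(ii) The modulus is *exact* if there is a unit vector $e$ such that, for all $\theta$ near $\theta_0$ and all small $b$, the increment $I=e\cdot\{\psi(X,\theta+be)-\psi(X,\theta)\}$ and an independent copy $\tilde I$ satisfy

$$E\min\{(I-\tilde I)^2,\ \omega^2(b)/b\}\ge c\,\omega^2(b). \tag{2.3}$$

For a locally Lipschitz loss one can take $\gamma=1$ and let $\Lambda$ be the oscillation of the score on $B(\theta,b)$. Exponents $\gamma<1$ allow cusps. Jumps in the score typically give $\omega(b)=b^{1/2}$, and for a Lipschitz score one may take $\omega(b)=b^{3/4}$.

We use the following conditions.

**(C1)** For every $\varepsilon>0$ there is a $\lambda>0$ such that, with probability tending to one, $|\hat\theta_s-\theta_0|\le\varepsilon$ for all $s$ of size at least $(1-\lambda)n$.

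**(C2)** $M(\theta)=E\{\rho(X,\theta)-\rho(X,\theta_0)\}$ is twice continuously differentiable near $\theta_0$. At $\theta_0$ its gradient vanishes and its Hessian $H$ is positive definite.

**(C3)** $\rho$ has modulus $\omega$, and $V=\operatorname{Cov}\psi(X,\theta_0)$ is finite and nonsingular.

Condition (C1) plays the role of condition (2.6) of Shao (1988). It holds if $\Theta$ is compact, $\rho$ is continuous in $\theta$, $\sup_\theta|\rho(X,\theta)-\rho(X,\theta_0)|$ is integrable and $\theta_0$ is the unique minimizer of $M$. Indeed, the uniform law of large numbers applies, and deleting $\lambda n$ terms changes the averaged criterion by an amount that is uniformly small with $\lambda$. For convex losses on a convex $\Theta$, the same argument on a small ball derives (C1) from (C2) and (C3).

The first result is of a standard kind (compare Pollard, 1985).

**Proposition 1.** Under (C1)-(C3),

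$$n^{1/2}(\hat\theta-\theta_0)\to N(0,\Sigma)\ \text{ in distribution},\qquad\Sigma=H^{-1}VH^{-1}. \tag{2.4}$$

We call $s_d^2$ consistent if $ns_d^2\to_p\Sigma$, and similarly for $s_d^2(m)$.

**Theorem 1.** Assume (C1)-(C3), $d=o(n)$ and $m\to\infty$. If $\kappa_n\to0$, then $s_d^2$ and $s_d^2(m)$ are consistent. In particular, if $\omega^2(b)=o(b)$, they are consistent for every $d=o(n)$, including $d=1$.

The proof rests on three lemmas. An affine change of parameter preserves all our hypotheses and conclusions. In the proofs of this section we therefore take $\theta_0=0$ and $H$ equal to the identity, so that $\Sigma=V$. We also take $\rho(x,0)=0$ and write $f(\theta)=\sum_{i=1}^n\rho(X_i,\theta)$. The identity

$$u\cdot\{\psi(x,\theta)-\psi(x,0)\}=r(x,0,\theta+u)-r(x,0,\theta)-r(x,\theta,u),$$

used with $|u|=|\theta|$, and (2.2) give

$$E|\psi(X,\theta)-\psi(X,0)|^2\le C\omega^2(|\theta|),\qquad E\psi(X,\theta)=\nabla M(\theta). \tag{2.5}$$

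The first lemma collects known inequalities.

**Lemma 1.** (i) Let $R_1,\dots,R_k$ be independent random functions on $B(0,b)$ with $R_i(0)=0$ and $|R_i(u)-R_i(v)|\le L_i(|u-v|/b)^\gamma$. Then $E\sup|\sum_i(R_i-ER_i)|^2\le C\sum_iEL_i^2$, where $C$ depends only on $p$ and $\gamma$. In particular,

$$E\sup_{|u|\le b}\Big|\sum_{i=1}^k\{r(X_i,\theta,u)-Er(X,\theta,u)\}\Big|^2\le Ckb^2\omega^2(b). \tag{2.6}$$

(ii) Let $\zeta\in\mathbf R^p$ have a finite nonsingular covariance matrix. There are $c,C>0$ such that, if $E|\xi-\zeta|^2\le c$, a sum $S_k$ of $k$ independent copies of $\xi$ satisfies

$$\sup_yP(|S_k-y|\le w)\le C(w/\sqrt k)^p\qquad(w\ge1).$$

(iii) If $\xi$ is real and $\tilde\xi$ is an independent copy, then for all $w>0$,

$$\sup_yP(|S_k-y|\le w)\le Cw\,[kE\min\{(\xi-\tilde\xi)^2,w^2\}]^{-1/2}.$$

**Proof.** Part (i) follows from symmetrization and chaining (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). Part (iii) is due to Esseen (1968). For (ii), let $\chi$ be the characteristic function of $\xi$. The quantity

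$$(1-|\chi(t)|^2)^{1/2}=\sqrt2\,\|\sin\{t\cdot(\xi-\tilde\xi)/2\}\|_2$$

changes by at most $C|t|\,\|\xi-\zeta\|_2$ when $\xi$ is replaced by $\zeta$. Hence $|\chi(t)|\le\exp(-c|t|^2)$ for $|t|\le t_0$, with uniform constants. Esseen's smoothing bound $Cw^p\int_{|t|\le1/w}|\chi(t)|^kdt$ gives the claim for $w\ge1/t_0$, and monotonicity in $w$ gives it for $w\ge1$. □

**Proof of Proposition 1.** By (2.6), $E\sup_{|\theta|\le b}|f(\theta)-nM(\theta)|\le C\sqrt n\,b$. The rate theorem for M-estimators (van der Vaart, 1998, Theorem 5.52) then gives $\hat\theta=O_p(n^{-1/2})$. By (2.6) again, uniformly for bounded $v$,

$$f(n^{-1/2}v)=v\cdot n^{-1/2}\sum_i\psi(X_i,0)+|v|^2/2+o_p(1).$$

Hence $n^{1/2}\hat\theta=-n^{-1/2}\sum_i\psi(X_i,0)+o_p(1)$. □

The next lemma is the main step.

**Lemma 2.** For all $\varepsilon,\eta>0$ there are $c_0,\delta>0$ with the following property. If $1/n\le b_n\to0$ and $\limsup\omega(b_n)/(\sqrt n\,b_n)\le c_0$, then for large $n$, with probability at least $1-\eta$,

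$$\big|f(\hat\theta+u)-f(\hat\theta)-n|u|^2/2\big|\le\varepsilon n(|u|+b_n)^2\qquad\text{for all }|u|\le\delta. \tag{2.7}$$

**Proof.** Take $\varepsilon<1$. Choose $K\ge1$ such that $|\hat\theta|\le Kn^{-1/2}$ with probability at least $1-\eta/2$ for large $n$, and work on that event. Choose $\delta$ so small that (2.6) applies at $\theta=0$ with radius $2(K+1)\delta$, and that the Hessian of $M$ is within $\varepsilon$ of the identity on $B(0,3\delta)$.

Let $\operatorname{dev}(t,b)$ be the sup-norm distance on $B(t,b)$ from $f-nM$ to the affine functions. Among the radii $b=2^jb_n\le2\delta$, $j\ge0$, call $b$ *bad* if $\operatorname{dev}(\hat\theta,b)>\varepsilon nb^2$. Since $\beta<1$, a sum of $\omega(b)/b$ over such radii is at most a constant times its first term.

If $b\ge n^{-1/2}$, then $B(\hat\theta,b)\subset B(0,(K+1)b)$. By (2.6), $b$ is bad with probability at most $C_K\omega(b)/(\varepsilon\sqrt n\,b)$. The sum of these bounds is $O(\omega(n^{-1/2}))\to0$.

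Now suppose that $b<n^{-1/2}$ is the largest bad radius. Fix a nonrandom $b$-net of $B(0,Kn^{-1/2})$ with at most $C_K(\sqrt n\,b)^{-p}$ points. A net point $\theta$ within $b$ of $\hat\theta$ has two properties. The first is

$$\operatorname{dev}(\theta,2b)>\varepsilon nb^2. \tag{2.8}$$

For the second, note that $4b$ is not bad, so $f$ is within $Cnb^2$ of an affine function on $B(\hat\theta,4b)$. Because $\hat\theta$ minimizes $f$, the slope of this function is at most $Cnb$. Therefore

$$\Big|\sum_{i=1}^n\xi_i\Big|\le Cnb,\qquad \xi_i=\Big(\frac{\rho(X_i,\theta+be_l)-\rho(X_i,\theta-be_l)}{2b}\Big)_{l\le p}, \tag{2.9}$$

where the $e_l$ are the coordinate vectors.

Fix the net point and split the sample into two halves. Distance to the affine functions is subadditive. So (2.8) forces the same inequality, with $\varepsilon/2$, for the centered criterion of one half. By (2.6) this has probability at most $C\omega(b)/(\varepsilon\sqrt n\,b)$.

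Condition on that half and apply Lemma 1(ii) to the other. This is allowed because $nb\ge1$ and, by (2.2) and (2.5), $\xi_i$ is uniformly close to $\psi(X_i,0)$ in mean square. The conditional probability of (2.9) is thus at most $C(\sqrt n\,b)^p$, which cancels the size of the net. Summing over net points and radii, some radius is bad with probability at most

$$C_K\,\omega(b_n)/(\varepsilon\sqrt n\,b_n)+o(1).$$

For small $c_0$ this is eventually below $\eta/2$.

Suppose that no radius is bad. For each radius $b$ there is then a vector $a$ such that $f(\hat\theta+u)-f(\hat\theta)$ is within $3\varepsilon nb^2$ of $a\cdot u+n|u|^2/2$ for $|u|\le b$. Taking $u=-\sqrt\varepsilon\,ba/|a|$ and using minimality gives $|a|\le4\sqrt\varepsilon\,nb$. For given $u$, use the smallest radius $b\ge|u|$. This yields (2.7) with $28\sqrt\varepsilon$ in place of $\varepsilon$, which suffices. □

Let $s$ be uniform on $\mathbf S_d$ and independent of the data. A star denotes conditioning on the data. Put

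$$h=\frac{\sqrt d}n,\qquad Q(x)=\frac{f(\hat\theta+hx)-f(\hat\theta)}{nh^2},\qquad U=\frac{\hat\theta_s-\hat\theta}h,\qquad z=d^{-1/2}\sum_{i\notin s}\psi(X_i,0).$$

Then $nh\ge1$, $\sqrt n\,h\to0$, $\kappa_n^{1/2}=\omega(h)/(\sqrt n\,h)$ and $ns_d^2=(1-d/n)\operatorname{Cov}_*U$. The variance formula for simple random sampling gives $\operatorname{Cov}_*z\to_pV$. Since $z$ is a normalized sum of centered square integrable i.i.d. vectors, $|z|^2$ is uniformly integrable.

**Lemma 3.** There are numbers $\delta_n\to0$ with $\delta_n\ge h$, events $\Omega_n$ determined by the data with $P(\Omega_n)\to1$, and variables $W\ge0$ with $EW^2\to0$, such that the following holds on $\Omega_n$. For every $s$ we have $h|U|\le\delta_n$, $h|z|\le\delta_n$ and

$$Q(U)-z\cdot U\le Q(x)-z\cdot x+W(1+|U|+|x|)+\delta_n(|U|^2+|x|^2)\quad\text{if }h|x|\le2\delta_n. \tag{2.10}$$

**Proof.** The quantities $\max_s|\hat\theta_s|$, $\sqrt d\,|\hat\theta|$ and $\max_sh|z|$ are $o_p(1)$, by (C1), Proposition 1 and the Cauchy-Schwarz inequality respectively. Let $\Omega_n$ be the event that all three are at most $\delta_n/2$, where $\delta_n\to0$ so slowly that $P(\Omega_n)\to1$ and $d/n=o(\delta_n)$.

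Put $t=\hat\theta_s$ and $u=h(x-U)$, so that $|u|\le3\delta_n$. Since $t$ minimizes the retained criterion, $nh^2\{Q(U)-z\cdot U-Q(x)+z\cdot x\}$ is at most the absolute value of

$$\sum_{i\notin s}\{\rho(X_i,t+u)-\rho(X_i,t)-u\cdot\psi(X_i,0)\}.$$

This sum has three parts: the centered sum of the $r(X_i,t,u)$; the inner product of $u$ with the centered sum of the $\psi(X_i,t)-\psi(X_i,0)$; and $d\{M(t+u)-M(t)\}$. Centering is done with $t$ held fixed. The deleted observations are independent of $t$, so we may condition on $t$, restricted to $|t|\le\delta_n$.

Apply (2.6) at the radii $2^jh\le6\delta_n$. The first part is at most $W_1\sqrt d\,(|u|+h)$ for all $|u|\le3\delta_n$, where

$$EW_1^2\le C\sum_j\omega^2(2^jh)\le C\omega^2(\delta_n).$$

By (2.5), the second part is at most $W_2\sqrt d\,|u|$ with $EW_2^2\le C\omega^2(\delta_n)$. The third is at most $Cd|u|(|\hat\theta|+h|U|+h|x|)$. Divide by $nh^2=\sqrt d\,h$ and take $W=W_1+W_2+C\delta_n$. □

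**Proof of Theorem 1.** Suppose that $\Omega_n$ occurs and that (2.7) holds with $b_n=Lh$, where $L\ge1$. Then $|Q(x)-|x|^2/2|\le\varepsilon(|x|+L)^2$ for $h|x|\le\delta$. Put $x=z$ in (2.10) and use $Wy\le\varepsilon y^2+W^2/(4\varepsilon)$. For $\varepsilon$ below an absolute constant and $n$ large, we obtain

$$|U-z|^2\le C\varepsilon(L^2+|z|^2)+CW^2/\varepsilon, \tag{2.11}$$

with an absolute constant $C$. If $\kappa_n\to0$, Lemma 2 allows $L=1$ for every $\varepsilon$ and $\eta$. Hence $E_*|U-z|^2\to_p0$, and $ns_d^2\to_pV$.

Inequality (2.11) also shows that for each $\eta$ there is a $K$ such that

$$|U|\le K(1+|z|+W) \tag{2.12}$$

on events determined by the data that have probability at least $1-\eta$ for large $n$. The square of the right side is uniformly integrable. Truncation and Chebyshev's inequality now show that the first two moments of $U$ over $m$ random subsets differ from those over all subsets by $o_p(1)$. Thus (2.12) implies $ns_d^2(m)-ns_d^2\to_p0$. □

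The converse needs one more condition. In examples it is met by the observations whose losses have no singularity near $\theta_0$.

**(C4)** There is a set $A$ with $P(X\in A)>0$ such that $\operatorname{Cov}\{\psi(X,\theta_0)\mid X\in A\}$ is nonsingular. On a fixed neighborhood of $\theta_0$, for every $x\in A$, $\psi(x,\cdot)$ is the gradient of $\rho(x,\cdot)$ and is Lipschitz with a constant not depending on $x$.

**Theorem 2.** Assume (C1)-(C4) with an exact modulus, $d=o(n)$ and $m\to\infty$. Then $ns_d^2=O_p(1)$ and $ns_d^2(m)-ns_d^2\to_p0$. Moreover:

(i) $s_d^2$ is consistent if and only if $\kappa_n\to0$.

(ii) If $\kappa_n\to\infty$, the smallest eigenvalue of $ns_d^2$ tends to zero in probability. In particular, $ns_d^2\to_p0$ when $p=1$.

The proof uses the observations in $A$ as a random linear tilt of the criterion. Let $\mathcal G$ be the $\sigma$-field that records which $X_i$ lie in $A$, together with the values of those that do not. Define $g$, $G$, $Y$ and $\varphi$ by

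$$g(\theta)=E\{f(\theta)\mid\mathcal G\},\qquad G(\theta)=E\Big\{\sum_i\psi(X_i,\theta)\,\Big|\,\mathcal G\Big\},$$

$$Y=\sum_i\psi(X_i,0)-G(0),\qquad f(\theta)=g(\theta)+Y\cdot\theta+\varphi(\theta).$$

We need four facts.

(a) $|Y|=O_p(\sqrt n)$. When at least $nP(X\in A)/2$ observations lie in $A$, an event in $\mathcal G$ whose probability tends to one, Lemma 1(ii) gives

$$\sup_yP(|Y-y|\le w\mid\mathcal G)\le C(w/\sqrt n)^p\qquad(w\ge1).$$

(b) For each $K$, the Lipschitz constant of $\varphi$ on $B(0,Kn^{-1/2})$ is $O_p(1)$. This is Lemma 1(i), applied conditionally to the components of $\nabla\varphi$.

(c) By (2.6), (C2) and Jensen's inequality,

$$E\sup_{|u|\le b}|g(\theta+u)-g(\theta)-u\cdot G(\theta)|\le C\{\sqrt n\,b\,\omega(b)+nb^2\}.$$

(d) For $\theta$ near $0$, small $b$ and all $w>0$,

$$\sup_yP\big(|e\cdot\{G(\theta+be)-G(\theta)\}-y|\le w\big)\le C\Big\{\frac w{\sqrt n\,\omega(b)}+\frac1{\sqrt{nb}}\Big\}.$$

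To see (d), note that the increment of $G$ is an i.i.d. sum whose terms differ from $I$ by $O(b)=o(\omega(b))$. They therefore satisfy (2.3) with a smaller $c$. Apply Lemma 1(iii) with width $\max\{w,\omega(b)/\sqrt b\}$.

In what follows, constants denoted by $K$ with a subscript or prime may depend on $\eta$ and on constants chosen earlier, but not on $n$. Given $\eta$, choose $K_0$ so that

$$|\hat\theta|\le(K_0-2)n^{-1/2}\quad\text{and}\quad|Y|\le(K_0-1)\sqrt n \tag{2.13}$$

with probability at least $1-\eta/4$ for large $n$. Put $B_n=B(0,K_0n^{-1/2})$.

The next lemma holds however small $d$ is. Its proof uses a familiar quantitative form of Alexandrov's theorem on convex functions.

**Lemma 4.** For each $\eta>0$ there are $K,\delta>0$ such that, for large $n$, with probability at least $1-\eta$,

$$Q(x)\ge|x|^2/K-K\qquad\text{for all }h|x|\le\delta. \tag{2.14}$$

**Proof.** Lemma 2 with $b_n=n^{-1/2}$ and $\varepsilon=1/16$ covers $n^{-1/2}\le h|x|\le\delta$. On the event (2.13), it remains to treat points of $B_n$.

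The function $g^*(y)=\max_{\theta\in B_n}\{y\cdot\theta-g(\theta)\}$ is convex, with Lipschitz constant $K_0n^{-1/2}$. Call $y$ *good* if $g^*$ is differentiable at $y$ and

$$g^*(y+v)\le g^*(y)+v\cdot\nabla g^*(y)+K'|v|^2/n\qquad\text{for all }v. \tag{2.15}$$

On a line parallel to a coordinate axis, the corresponding partial derivative of $g^*$ is monotone, with total increase at most $2K_0n^{-1/2}$. Apply the Hardy-Littlewood weak type inequality to its Stieltjes measure. Outside a subset of the line of length $CK_0\sqrt n/K'$, inequality (2.15) holds with $K'/p$ for all $v$ along the line. If this is so in all $p$ coordinate directions, (2.15) follows by convexity, since $y+v$ is the average of the points $y+pv_le_l$.

By Fubini's theorem, the points of the cube $[-K_0\sqrt n,K_0\sqrt n]^p$ that are not good form a $\mathcal G$-measurable set of volume at most $CK_0^pn^{p/2}/K'$. By (a), its intersection with $B(-Y,1)$ has conditional expected volume at most $CK_0^p/K'$. So for large $K'$, outside an event of small probability, there is a good $y$ with $|y+Y|\le1$.

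The point $t=\nabla g^*(y)$ attains the maximum that defines $g^*(y)$. Insert (2.15) into $g(\theta)\ge(y+v)\cdot\theta-g^*(y+v)$ and optimize over $v$. This gives

$$g(\theta)-y\cdot\theta\ge g(t)-y\cdot t+n|\theta-t|^2/(4K')\qquad(\theta\in B_n).$$

By (b), outside another event of small probability, $(Y+y)\cdot\theta+\varphi(\theta)$ is $K''$-Lipschitz on $B_n$. Then

$$f(\theta)\ge f(t)+n|\theta-t|^2/(4K')-K''|\theta-t|.$$

Taking $\theta=\hat\theta$ shows that $|\hat\theta-t|\le4K'K''/n$. Since $f(t)\ge f(\hat\theta)$, we obtain $f(\theta)-f(\hat\theta)\ge n|\theta-\hat\theta|^2/K-K/n$ on $B_n$ for a suitable $K$. Finally, $1/n\le nh^2$. □

For $K\ge1$, let $\Gamma_K$ be the event that the convex hull of $\{x:|x|\le K,\ Q(x)\le K\}$ contains a ball of radius $1/K$. On this event the minimizer cannot favor a small set of locations determined by $\mathcal G$.

**Lemma 5.** Fix $K\ge1$ and $\eta>0$. Let $\mathcal L$ be the set of points in the interior of $B_n$ of a fixed cubic lattice with mesh $h/(K\sqrt p)$ and one axis along $e$. Let $a(\theta)$ be the subgradient of least norm of the convex envelope of $g$ on $B_n$. There is a constant $K_1$ such that, for large $n$, there is an event $\Gamma'\subset\Gamma_K$ with $P(\Gamma_K\setminus\Gamma')\le\eta$ on which (2.13) holds and a random point $\theta^*\in\mathcal L$ satisfies

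$$|\theta^*-\hat\theta|\le Kh,\qquad|a(\theta^*)+Y|\le K_1nh. \tag{2.16}$$

Moreover, for every $\mathcal G$-measurable subset $J$ of $\mathcal L$,

$$P(\Gamma',\ \theta^*\in J)\le K_1E|J|/|\mathcal L|. \tag{2.17}$$

**Proof.** Let $\Gamma'$ be the part of $\Gamma_K$ on which (2.13) holds, Lemma 4 holds with its own constants, the conditional bound in (a) holds, and $\varphi$ is Lipschitz on $B_n$ with a fixed large constant. Since $nh\ge1$, the function

$$q(\theta)=g(\theta)+Y\cdot\theta-g(\hat\theta)-Y\cdot\hat\theta$$

is then at least $-K'nh^2$ on $B_n$. It is at most $K'nh^2$ at the points $\hat\theta+hx$ with $|x|\le K$ and $Q(x)\le K$. So its convex envelope lies between these two bounds on a ball of radius $h/K$.

Let $\theta^*$ be a lattice point within $h/(2K)$ of the center of this ball. The vector $a(\theta^*)+Y$ is a subgradient of the envelope of $q$ at $\theta^*$, so its norm is at most $4KK'nh$. This proves (2.16).

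By (a), a given lattice point satisfies this subgradient bound with conditional probability at most $K''(\sqrt n\,h)^p$. Since $|\mathcal L|$ has order $(\sqrt n\,h)^{-p}$, summing over $J$ proves (2.17). □

**Lemma 6.** In the setting of Lemma 5, fix $D>0$. There is a constant $K_2$ with the following property for every fixed $v\in\mathbf R^p$. For large $n$, on $\Gamma'$ outside an event of probability $\eta$, all $t$ and $y$ with

$$|t-\theta^*-hv|\le Dh,\qquad f(t+u)-f(t)-y\cdot u\ge-nh^2\quad(|u|\le h) \tag{2.18}$$

satisfy $|G(\theta^*+hv)+Y-y|\le K_2\{\sqrt n\,\omega(h)+nh\}$.

**Proof.** Let $J$ consist of the $\theta\in\mathcal L$ for which the supremum in (c), with center $\theta+hv$ and radius $(D+1)h$, exceeds $K'h\{\sqrt n\,\omega(h)+nh\}$. By (c), $E|J|\le C_D|\mathcal L|/K'$. By (2.17), $P(\Gamma',\theta^*\in J)\le\eta$ for some $K'$ that does not depend on $v$.

If $\theta^*\notin J$, then $f(t+u)-f(t)$ differs from $u\cdot\{G(\theta^*+hv)+Y\}$ by at most $K''h\{\sqrt n\,\omega(h)+nh\}$ for $|u|\le h$. Here we used the Lipschitz bound on $\varphi$ and $nh\ge1$. In (2.18), take $u$ of length $h$ and opposite to $G(\theta^*+hv)+Y-y$. □

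**Proof of Theorem 2.** Setting $x=0$ in (2.10) gives

$$Q(U)\le|z||U|+W(1+|U|)+\delta_n|U|^2. \tag{2.19}$$

Together with Lemma 4, this yields (2.12). Hence $ns_d^2=O_p(1)$ and $ns_d^2(m)-ns_d^2\to_p0$. We prove (ii) before (i).

*Part (ii).* Here $nh=o(\sqrt n\,\omega(h))$. We first show that $P(\Gamma_K)\to0$ for each $K$. Apply Lemma 5, and Lemma 6 with $v=0$, $t=\hat\theta$ and $y=0$. On $\Gamma_K$, outside an event of probability $2\eta$, the point $\theta^*$ belongs to the $\mathcal G$-measurable set

$$J=\{\theta\in\mathcal L:\ |a(\theta)|\le K_3\sqrt n,\ \ |G(\theta)-a(\theta)|\le K_3\sqrt n\,\omega(h)\}.$$

By (2.17), it suffices to prove that $E|J|/|\mathcal L|\to0$.

Fix large integers $L$ and $R$, and let $b$ be $R$ times the mesh. Split $\mathcal L$ into maximal arithmetic progressions with step $be$. There are at most $K'\sqrt n\,b\,|\mathcal L|=o(|\mathcal L|)$ of them. For $\theta\in J$, let $\theta^+=\theta+jbe$ be the next point of $J$ in its progression. The points of $J$ fall into four classes.

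1. Points without a successor number $o(|\mathcal L|)$.
2. Points with $j>L$ number at most $|\mathcal L|/L$.
3. Points with $e\cdot\{a(\theta^+)-a(\theta)\}>Lnb$ number at most $2K_3K'|\mathcal L|/L$. Indeed, $e\cdot a$ is nondecreasing along each progression and bounded by $K_3\sqrt n$ on $J$.
4. Every other point satisfies $|e\cdot\{G(\theta+jbe)-G(\theta)\}|\le Lnb+2K_3\sqrt n\,\omega(h)$ for some $1\le j\le L$.

By (d), a given lattice point has the last property with probability at most

$$CL\Big\{\frac{Lnb}{\sqrt n\,\omega(b)}+\frac{2K_3\,\omega(h)}{\omega(b)}+\frac1{\sqrt{nb}}\Big\}\le o(1)+K''L(R^{-\alpha}+R^{-1/2}).$$

Let $n$, then $R$, then $L$ tend to infinity. This proves $P(\Gamma_K)\to0$.

Now work on the event where (2.12) and (2.19) hold, and fix $T\ge1$. There is a $K'\ge T$ such that $|z|+W\le T$ implies $|U|\le K'$ and $Q(U)\le K'$. By John's ellipsoid theorem, a compact convex set containing no ball of radius $1/K'$ lies in a slab of width $2p/K'$. The hull that defines $\Gamma_{K'}$ contains the origin. So, off $\Gamma_{K'}$, there is a unit vector $v$ determined by the data such that $|v\cdot U|\le2p/T$ whenever $|z|+W\le T$. The smallest eigenvalue of $\operatorname{Cov}_*U$ is then at most

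$$(2p/T)^2+K^2E_*\big[(1+|z|+W)^2;\ |z|+W>T\big].$$

By uniform integrability, this is small in probability when $T$ is large. This proves (ii).

*Part (i).* Sufficiency is Theorem 1. Part (ii) applies along subsequences, so it remains to rule out consistency along a subsequence on which $\kappa_n$ has a finite positive limit. Assume consistency along such a subsequence. Passing to a further subsequence, we may assume that $d$ is constant or tends to infinity. In either case $d^{-1/2}\sum_{i\le d}\psi(X_i,0)$ converges in law to a vector $Z$ with mean zero and covariance $V$.

For fixed $k$ we shall use an *enlarged experiment*. It has $n+(k-1)d$ observations, from which $k$ random disjoint blocks of size $d$ are deleted. We keep $h$ and all normalizations unchanged, so $z=z_1+\dots+z_k$, where $z_j$ comes from the $j$th block. Since $kd=o(n)$, Lemmas 2-6 and (2.11) hold in this experiment with the same proofs. The value of $k$ affects $W$, $\delta_n$ and how large $n$ must be, but not the constants in these statements. Write $\Delta=U-z$.

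*Step 1. In the original experiment, $v_n=\operatorname{tr}\operatorname{Cov}_*\Delta\to_p0$.* The argument is a version of the case of equality in the inequality of Efron and Stein (1981).

Fix small $\varepsilon$ and $\eta$. Since $\omega(Lh)/(\sqrt n\,Lh)\le L^{\beta-1}\kappa_n^{1/2}$, Lemma 2 applies with $b_n=Lh$ for some $L=L(\varepsilon,\eta)$. Take $k\ge L^2$. In the enlarged experiment, (2.11) holds on an event $\Omega$ that is determined by the data and has probability at least $1-\eta-o(1)$. As $E|z|^2=k\operatorname{tr}V$, we have $E1_\Omega|\Delta|^2\le C\varepsilon k+o(1)$. By the symmetry of the blocks and the Cauchy-Schwarz inequality,

$$|E1_\Omega\,\Delta\cdot z_k|=k^{-1}|E1_\Omega\,\Delta\cdot z|\le C\sqrt\varepsilon+o(1). \tag{2.20}$$

Let $\mathcal H$ be generated by the data and the first $k-1$ blocks. The observations outside these blocks form an i.i.d. sample of size $n$, and the last block is a uniform $d$-subset of them. Hence $\operatorname{tr}\operatorname{Cov}(\Delta\mid\mathcal H)$ has the law of $v_n$. Also,

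$$\operatorname{tr}\operatorname{Cov}(\Delta\mid\mathcal H)=\{\operatorname{tr}\operatorname{Cov}(U\mid\mathcal H)-\operatorname{tr}\operatorname{Cov}(z_k\mid\mathcal H)\}-2E\big[\Delta\cdot\{z_k-E(z_k\mid\mathcal H)\}\mid\mathcal H\big].$$

The first difference on the right tends to zero in probability, by the assumed consistency. On $\Omega$ it is uniformly integrable, by (2.11). Furthermore, $E|E(z_k\mid\mathcal H)|^2=(d/n)\operatorname{tr}V\to0$. Thus (2.20) gives

$$E1_\Omega\operatorname{tr}\operatorname{Cov}(\Delta\mid\mathcal H)\le C\sqrt\varepsilon+o(1).$$

Since $\varepsilon$ and $\eta$ are arbitrary, $v_n\to_p0$.

*Step 2. Some deleted estimator lies near $\hat\theta+Rhe$.* Now fix $\eta=1/8$, one value of $\varepsilon$ for which (2.11) is valid, and the corresponding $L$. Let $R$ be large.

Finitely many support points of $Z$ have a convex hull containing a ball $B(0,c)$. Take $k\ge R/c$. Write $0$ and $Re/k$ as convex combinations of these points, and round the weights to multiples of $1/k$. This shows that a sum of $k$ independent copies of $Z$ has support points within $D_0-1$ of $0$ and of $Re$, where $D_0$ depends only on the law of $Z$.

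In the enlarged experiment draw $2k$ disjoint blocks. Let $(U,z,\Delta,W)$ correspond to deleting the first $k$, and $(\tilde U,\tilde z,\tilde\Delta,\tilde W)$ to deleting the last $k$. Pass from one deletion to the other by exchanging one block at a time. Given the data and the $k-1$ shared blocks, the mean square change of $\Delta$ in one exchange is at most four times a variable distributed as $v_n$. Hence $\Delta-\tilde\Delta\to_p0$.

The conditional mean, given the data, of a bounded continuous function of $(z,\tilde z)$ is a U-statistic of degree $2kd$. Its variance is $O(kd/n)$ (Hoeffding, 1948). So the conditional law of $(z,\tilde z)$ converges in probability to that of two independent $k$-fold sums of $Z$. Consequently, with probability tending to one, some choice of the blocks has

$$|z|\le D_0,\qquad|\tilde z-Re|\le D_0,\qquad|\Delta-\tilde\Delta|\le1,\qquad W+\tilde W\le w_n,$$

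where $w_n\to0$ sufficiently slowly.

On $\Omega$, (2.11) bounds $|\Delta|$ for this choice by a constant depending only on $L$ and $D_0$. Therefore $|\tilde U-Re|\le D_1$, with $D_1$ independent of $R$ and $k$. Apply (2.10) with $|x-\tilde U|\le1$. For large $n$, it shows that $t=\hat\theta+h\tilde U$ and $y=nh\tilde z$ satisfy the second condition in (2.18).

*Step 3. Contradiction.* On $\Omega$, (2.7) bounds $Q$ on the unit ball, so $\Omega\subset\Gamma_K$ for a $K$ depending only on $L$. Apply Lemma 6 twice, with $D=D_1+K$. First take $v=0$, $t=\hat\theta$ and $y=0$. Then take $v=Re$ and the pair $(t,y)$ from Step 2. Since $\kappa_n$ is bounded, with probability at least $1-4\eta-o(1)$ the event $\Gamma'$ occurs and $\theta^*$ belongs to

$$J=\{\theta\in\mathcal L:\ |e\cdot\{G(\theta+Rhe)-G(\theta)\}-Rnh|\le K_3nh\}.$$

Neither $K_1$ nor $K_3$ depends on $R$ or $k$. From (2.17), (d) and $\omega(Rh)\ge R^\alpha\omega(h)$,

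$$\tfrac12-o(1)\le CK_1\{K_3\kappa_n^{-1/2}R^{-\alpha}+R^{-1/2}\}.$$

Because $\kappa_n$ has a positive limit, this fails for large $R$. □

The ratio $\kappa_n$ decreases in $d$, so Theorem 2 gives a single threshold below which the jackknife fails and above which it works. We do not know how far (C4) can be weakened. It is not used in Theorem 1.

## 3. Applications to nonsmooth M-estimators

Consider first regression. Let $X=(y,w)$ with $w\in\mathbf R^p$ bounded, and let $\rho(X,\theta)=\ell(y-w\cdot\theta)$. Location is the case $w=1$. The score is $-w\,\ell'(y-w\cdot\theta)$, defined arbitrarily where $\ell'$ does not exist.

**Proposition 2.** Assume (C1) and (C2), that $V$ is finite and nonsingular, and that the residual $y-w\cdot\theta_0$ has a uniformly bounded conditional density given $w$. Let $d=o(n)$ and $m\to\infty$.

(i) Let $\ell$ be the integral of the sum of a Lipschitz function and a function of bounded variation. Then $s_d^2$ and $s_d^2(m)$ are consistent if $d\to\infty$. If $\ell'$ is continuous, they are consistent for every $d$, including $d=1$.

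(ii) Let $\ell(t)=\ell_0(t)+\sum_jc_j|t-a_j|^q$, where $\ell_0'$ is Lipschitz, $1/2<q\le1$, and the sum is finite and nonempty, with distinct $a_j$ and nonzero $c_j$. Suppose that the conditional density is uniformly bounded away from zero near $a_1$. Then $s_d^2$ and $s_d^2(m)$ are consistent if and only if

$$d\big/n^{4(1-q)/(3-2q)}\to\infty. \tag{3.1}$$

If this ratio tends to zero, the smallest eigenvalue of $ns_d^2$ tends to zero in probability.

**Proof.** (i) Let $\nu$ be the variation measure of the part of bounded variation, and put $t=y-w\cdot\theta$. Then (2.2) holds with $\gamma=1$ and $\Lambda=Cb+C\nu[t-Cb,t+Cb]$. By Fubini's theorem,

$$E\Lambda^2\le\omega_0^2(b):=Cb^2+Cb\sup_t\nu[t-Cb,t+Cb].$$

This is $O(b)$, so we may take $\omega(b)=b^{1/2}$, for which $\kappa_n=d^{-1/2}$. If $\ell'$ is continuous, then $\omega_0^2(b)=o(b)$. In that case

$$\omega(b)=\sup_{0<t\le1}\omega_0(t)\min\{(b/t)^{1/4},(b/t)^{3/4}\}$$

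is a modulus with $\omega^2(b)=o(b)$. Apply Theorem 1.

(ii) For the function $|t|^q$, the inequality in (2.2) holds with $\gamma=q$ and $\Lambda=C|t|^{q-1}\min(1,b/|t|)$. To check this, use Hölder continuity when $|t|\le2b$ and the second derivative otherwise. The integral of $\Lambda^2$ over $t$ is $Cb^{2q-1}$. Since $w$ is bounded, $\rho$ has modulus $\omega(b)=b^{q-1/2}$.

Condition (C4) holds when $A$ is the set on which the residual is at distance at least $\delta$ from every $a_j$, with $\delta$ small. Indeed, the conditional covariance tends to $V$ as $\delta\to0$.

For exactness, take any unit vector $e$. Since $V$ is nonsingular, $|w\cdot e|\ge c$ with positive probability. With probability at least $cb$, this happens and $a_1$ lies strictly between the residuals at $\theta$ and $\theta+be$. Then $|I|\ge cb^{q-1}$. An independent observation in $A$ has $|\tilde I|\le Cb$, and (2.3) follows.

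Finally, $\kappa_n=n^{2-2q}d^{q-3/2}$. Apply Theorem 2. □

The case $q=1$ includes regression quantiles and the nonconvex skipped mean, $\ell(t)=\min(t^2,c^2)$. For these the exact requirement is $d\to\infty$. For $L_{3/4}$ regression it is $d/n^{2/3}\to\infty$. The hypotheses hold for $\ell(t)=|t|^q$ if, for example, $\Theta$ is compact, $Eww^T$ is nonsingular, and the residual is normal with mean zero and independent of $w$.

A similar check applies to $k$-means, where $\rho(x,\theta)=\min_j|x-\theta_j|^2$ and the centers are labeled. Assume (C1) and (C2), with distinct optimal centers and nonsingular $V$. Let $X$ have bounded support and a bounded density, which is bounded away from zero near a point shared by exactly two optimal cells. The score varies by $O(b)$ on a ball of radius $b$ unless $x$ is within $O(b)$ of a cell boundary, so $\omega(b)=b^{1/2}$. Moving one of the two centers a distance $b$ toward the other makes $e\cdot\psi$ jump, by an amount bounded away from zero, on a set of probability at least $cb$. Points away from the boundaries give (C4) and, as above, exactness. Thus for $d=o(n)$ the jackknife is consistent if and only if $d\to\infty$.

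We return finally to Fréchet differentiability. The M-estimators treated by Shao (1988) have scores that are of bounded variation in $x$ and continuous in $\theta$ in the variation norm. Even in that class, the choice of $d$ proportional to $n$ cannot be replaced by any smaller power of $n$.

**Proposition 3.** Let $0<a<1$ and let $F$ be uniform on $[0,1]$. There is a real M-functional $T$ on the distributions on $[0,1]$, with a score of the kind just described, which is Fréchet differentiable at $F$ in the sup-norm, has asymptotic variance $1/(12n)$, and has the following property. For $d=o(n)$, $s_d^2$ is consistent if and only if $d/n^a\to\infty$. If $d=o(n^a)$, and in particular if $d=1$, then $ns_d^2\to_p0$.

**Proof.** Put $\alpha=(1-a)/(2-a)$. By the embedding theorem of Assouad (1983), for some $l$ there is a curve $\sigma:[-1,1]\to\mathbf R^l$ with $\sigma(0)=0$ and

$$c|t-u|^\alpha\le|\sigma(t)-\sigma(u)|\le C|t-u|^\alpha.$$

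Let $v:[0,1]\to\mathbf R^l$ be a step function that vanishes on $A=[0,1/2]$ and has mean zero and identity covariance under $F$. On $\Theta=[-1,1]$ define

$$\rho(x,\theta)=\tfrac12(\theta-x+\tfrac12)^2+v(x)\cdot\int_0^\theta\sigma(t)\,dt.$$

The score $\theta-x+\frac12+v(x)\cdot\sigma(\theta)$ is of the required kind. We have $M(\theta)=\theta^2/2$ and $V=1/12$, and (C1)-(C4) hold with $\omega(b)=b^\alpha$. The variable $I-\tilde I$ is bounded by $Cb^\alpha$ and has second moment at least $cb^{2\alpha}$, so the modulus is exact. Since $\kappa_n=(n^a/d)^{1-\alpha}$, the claims about the jackknife follow from Theorem 2.

For a distribution $F_1$ near $F$, put $\mu=\int x\,dF_1-\frac12$ and $\nu=\int v\,dF_1$. Both are $O(\|F_1-F\|)$. Any minimizer $T(F_1)$ is interior and solves $T(F_1)=\mu-\nu\cdot\sigma(T(F_1))$. Hence $T(F_1)=\mu+O(\|F_1-F\|^{1+\alpha})$, which proves Fréchet differentiability. □
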